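# Norms of the Successive Overrelaxation Method with Variable Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** For positive definite systems in red-black form, Kincaid expressed a family of norms of $m$ SOR iterations through the Jacobi spectral radius alone, assuming one fixed parameter not exceeding the optimum value $\omega_b$. We extend this theorem to parameters in $[0,\omega_b]$ that change at every half-step. In the energy norm the sequence is arbitrary. In the other norms we require that no overrelaxed half-step come after an underrelaxed one, and this requirement cannot be omitted. For a fixed parameter and $m\ge2$, we also extend the formula beyond $\omega_b$ and decide exactly when the parameter minimizing the energy norm exceeds $\omega_b$.

## 1. Introduction

The worst error reduction after finitely many successive overrelaxation (SOR) iterations is given by a matrix norm. For the optimum parameter $\omega_b$ and for certain special parameter sequences, such norms were found by Sheldon [11], Golub and Varga [4], and Young and Kincaid [13]; see also Young [12]. Kincaid [9] treated every fixed parameter in $(0,\omega_b]$, for a family of norms joining the scaled Euclidean norm to the energy norm.

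Golub and de Pillis [3] later asked which parameters minimize the Euclidean norm after $m$ iterations. Hadjidimos and Neumann [6] answered this for $m=1$, and Hadjidimos and Stratis [7] treated Jacobi spectra with both real and imaginary points. In the energy inner product, the method is an alternating sequence of relaxed projections. In that setting Kayalar and Weinert [8] found the exact norm without relaxation, while Fält and Giselsson [2] and Peng and Yin [10] optimized asymptotic rates for fixed parameters.

The proof in [9] rests on solving a difference equation with constant coefficients. Our main result, Theorem 3.2, uses a positivity argument instead and allows $2m$ different parameters in $[0,\omega_b]$, subject to an ordering condition when the norm is not the energy norm. We know of no earlier result of this kind for general sequences. In Section 4 we return to a fixed parameter and prove several statements for which [9] gives numerical evidence.

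The system to be solved is $Au=b$, where
$$A=\begin{pmatrix}D_1&H\\H^T&D_2\end{pmatrix}\tag{1.1}$$
is real and positive definite, $D_1$ and $D_2$ are diagonal, and $H\ne0$. Put $D=\operatorname{diag}A$ and $B=I-D^{-1}A$. The spectral radius $\bar\mu=S(B)$ lies in $(0,1)$. For $0\le\beta\le1$, the norms of [9] are
$$\|X\|_\beta=\|A_\beta^{1/2}XA_\beta^{-1/2}\|,\qquad A_\beta=D(I-\beta B),\tag{1.2}$$
with the spectral norm on the right. Thus $\beta=0$ gives the $D^{1/2}$-norm, and $\beta=1$ gives the $A^{1/2}$-norm, or energy norm.

## 2. Successive Overrelaxation Method

A *half-step* on block $i$ with parameter $\omega$ replaces $u_i$ by $u_i+\omega D_i^{-1}(b-Au)_i$. Let $n=2m$ and $\Omega=(\omega_1,\dots,\omega_n)$. We perform half-steps with these parameters on blocks $1,2,1,2,\dots$, and denote the resulting error matrix by $\mathcal L_\Omega$. If every parameter equals $\omega$, this is the $m$th power of the SOR matrix $\mathcal L_\omega$. We write
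$$\delta=(1-\bar\mu^2)^{1/2},\qquad \omega_b=\frac2{1+\delta},\qquad \rho=(\omega_b-1)^{1/2},$$
so that
$$\bar\mu=2\rho/\omega_b=\rho(1+\delta),\qquad \bar\mu(1-\rho^2)=2\rho\delta.\tag{2.1}$$

We use the standard reduction to matrices of order two [3], [12], [13]. For $0\le\mu\le\bar\mu$, let
$$C_\omega=\begin{pmatrix}0&1\\1-\omega&\omega\mu\end{pmatrix},\qquad J=C_0,\qquad G=I-\beta\mu J,\qquad M_\Omega(\mu)=C_{\omega_n}\cdots C_{\omega_1},$$
and put $|M|_\beta=\|G^{1/2}MG^{-1/2}\|$.

After scaling by $D^{1/2}$, the singular value decomposition of $-D_1^{-1/2}HD_2^{-1/2}$ splits the space into planes and lines. These are orthogonal in each of our inner products and invariant under all half-steps. Each plane belongs to a positive eigenvalue $\mu$ of $B$. On it, $A_\beta$ is represented by $G$ and the two kinds of half-step by $JC_\omega$ and $C_\omega J$, so $\mathcal L_\Omega$ is represented by $M_\Omega(\mu)$. On each line, $\mathcal L_\Omega$ acts as a diagonal entry of the diagonal matrix $M_\Omega(0)$. Consequently,
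$$\max_{0<\mu\in\operatorname{spec}B}|M_\Omega(\mu)|_\beta\ \le\ \|\mathcal L_\Omega\|_\beta\ \le\ \max_{0\le\mu\le\bar\mu}|M_\Omega(\mu)|_\beta.\tag{2.2}$$

For a real $2\times2$ matrix $M=(m_{ij})$, the sum of the squared singular values of $G^{1/2}MG^{-1/2}$ is
$$F_\beta(M)=\operatorname{tr}(G^{-1}M^TGM).$$
Therefore
$$|M|_\beta=\gamma+(\gamma^2+\det M)^{1/2},\qquad \gamma=\gamma_\beta(M)=\tfrac12\bigl(F_\beta(M)-2\det M\bigr)^{1/2}.\tag{2.3}$$
The matrix $Q=2^{-1/2}\begin{pmatrix}1&1\\1&-1\end{pmatrix}$ satisfies $QGQ=\operatorname{diag}(1-\beta\mu,1+\beta\mu)$. Computing in this basis gives
$$4\gamma_\beta(M)^2=(m_{12}+m_{21})^2+\frac{[m_{11}-m_{22}+\beta\mu(m_{12}-m_{21})]^2}{1-\beta^2\mu^2}.\tag{2.4}$$
In particular, $\gamma_\beta(cM+c'I)=|c|\gamma_\beta(M)$.

## 3. Norms of the SOR Method with Variable Parameters

We first record the result to be extended.

**Theorem 3.1** (Kincaid [9, Corollary 3.6]). *Let $A$ be as in* (1.1), *$m\ge1$, $0\le\beta\le1$, and $0<\omega\le\omega_b$. Then*
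$$\|\mathcal L_\omega^m\|_\beta=\gamma+\bigl(\gamma^2+(1-\omega)^{2m}\bigr)^{1/2},\quad
\gamma=\frac{|\alpha_{2m-1}|}2\Bigl\{(2-\omega)^2+\frac{\omega^2\bar\mu^2(1-\beta)^2}{1-\beta^2\bar\mu^2}\Bigr\}^{1/2},\tag{3.1}$$
*where $\alpha_0=1$, $\alpha_1=\omega\bar\mu$, and $\alpha_k=\omega\bar\mu\alpha_{k-1}+(1-\omega)\alpha_{k-2}$.*

At $\mu=\bar\mu$ we have $C_\omega^n=\alpha_{n-1}C_\omega+(1-\omega)\alpha_{n-2}I$. Hence Theorem 3.1 is the case of equal parameters in the following theorem.

**Theorem 3.2.** *Let $A$ be as in* (1.1), *$m\ge1$, and $\Omega\in[0,\omega_b]^{2m}$. Suppose that either*

(a) *$\beta=1$, or*

(b) *$0\le\beta\le1$, and there are no indices $k<l$ with $\omega_k<1<\omega_l$.*

*Then*
$$\|\mathcal L_\Omega\|_\beta=\gamma+\Bigl(\gamma^2+\prod_{k=1}^{2m}(\omega_k-1)\Bigr)^{1/2},\tag{3.2}$$
*where $\gamma=\gamma_\beta(M_\Omega(\bar\mu))$ is given by* (2.4) *with $\mu=\bar\mu$.*

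Case (b) includes all sequences in $[1,\omega_b]$, all sequences in $[0,1]$, and all nonincreasing sequences in $[0,\omega_b]$. Since zero parameters are allowed, case (a) includes every order of visiting the two blocks.

The determinant $\det M_\Omega=\prod(\omega_k-1)$ does not depend on $\mu$. By (2.2) and (2.3), it suffices to prove that
$$F_\beta(M_\Omega(\mu))\ \text{ attains its maximum over }[0,\bar\mu]\text{ at }\mu=\bar\mu.\tag{3.3}$$

In this section we write $\mu=\bar\mu x$, $x=\cos\theta$, and $z=e^{i\theta}$, with $0\le\theta\le\pi/2$. Let $\mathcal P$ be the set of finite sums $\sum c_se^{is\theta}$ with $s$ real and $c_s\ge0$. It is closed under sums and products, and
$$|\varphi(\theta)|\le\varphi(0)\qquad(\varphi\in\mathcal P).$$
This way of locating a maximum is classical for orthogonal polynomials; see Askey [1]. The set $\mathcal P$ contains the Chebyshev polynomials $T_j=\cos j\theta$ and
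$$U_j=\frac{\sin(j+1)\theta}{\sin\theta}=z^j+z^{j-2}+\dots+z^{-j},\qquad U_{-1}=0.$$

Put $K=C_{\omega_b}/\rho$, $e=(1,\mu)^T$, and $f=(0,1)^T$, so that $C_1=ef^T$. By (2.1), $K$ has trace $2x$ and determinant $1$. Its powers thus satisfy the Chebyshev recurrence, and $\operatorname{tr}K^j=2T_j$. Checking $j=0,1$ gives, for all $j\ge0$,
$$QK^je=\frac1{\sqrt2}\binom{(1+\mu)a_j}{(1-\mu)b_j},\qquad f^TK^jQ=\frac1{\sqrt2}(a_j,\,-b_j),\tag{3.4}$$
where $a_j=U_j-\rho U_{j-1}$ and $b_j=U_j+\rho U_{j-1}$. Since $xU_j=T_{j+1}+U_{j-1}$, we also have
$$f^TK^je=\mu U_j-\rho U_{j-1}=\bar\mu T_{j+1}+\rho\delta U_{j-1}\in\mathcal P.\tag{3.5}$$

**Lemma 3.3.** *Let $W$ be a product of $j\ge1$ matrices $C_\omega$ with parameters in $[0,\omega_b]$. Then $\operatorname{tr}W\in\mathcal P$. If one factor is $C_1$, then at $\mu=\bar\mu$,*
$$\operatorname{tr}W\ge\eta_j:=\rho^j(1+j\delta).$$

*Proof.* Multiplication shows that
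$$C_\omega JC_{\omega'}=C_{\omega''},\qquad 1-\omega''=(1-\omega)(1-\omega').\tag{3.6}$$
The interval $[-\rho^2,1]$ is closed under products, so $\omega''\in[0,\omega_b]$ whenever $\omega,\omega'\in[0,\omega_b]$.

We use induction on $j$. Each factor is a convex combination of $J$ and $\rho K$ with weights independent of $\mu$, so we may suppose that each factor is one of these two. If none is $J$, the trace is $2\rho^jT_j$. If one is $J$ and $j\ge3$, a cyclic permutation followed by (3.6) removes two factors without changing the trace. The remaining traces are $\operatorname{tr}J=0$, $\operatorname{tr}J^2=2$, and $\operatorname{tr}(JC_{\omega_b})=2-\omega_b$. This proves the first assertion.

For the second, repeat the induction while keeping one factor $C_1$ undecomposed. If no other factor is $J$, the trace at $\bar\mu$ is $\eta_j$ by (3.5). If $j=2$ and the other factor is $J$, it is $1=\eta_0$. Otherwise (3.6) gives a product of $j-2$ factors, one of which is still $C_1$. The assertion follows because $\eta_{k+1}/\eta_k\le\rho(1+\delta)<1$ for all $k\ge0$. ∎

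*Proof of Theorem* 3.2(a). For $\beta=1$, the matrix $GJC_\omega$ is symmetric and $G$ commutes with $J$. Hence $G^{-1}C_\omega^TG=JC_\omega J$, and
$$F_1(M_\Omega)=\operatorname{tr}\bigl(JC_{\omega_1}\cdots C_{\omega_n}JC_{\omega_n}\cdots C_{\omega_1}\bigr).$$
Since $J=C_0$, this belongs to $\mathcal P$ by Lemma 3.3, and (3.3) follows. ∎

For the other norms we work with four linear functions of the matrix. Given a real matrix $M=M(\mu)$ of order two, define $p$ and $q$ by
$$QMQ=\begin{pmatrix}*&-(1+\mu)p\\(1-\mu)q&*\end{pmatrix},$$
and put
$$\Sigma=p+q,\qquad \Lambda=\Sigma+x(p-q),\qquad \Pi=p\cos\tfrac\theta2,\qquad \Theta=\operatorname{tr}M+i\bar\mu\,\Sigma\sin\theta.$$
Let $\mathcal C$ be the set of those $M$ for which $\Sigma,\Lambda,\Pi,\Theta$ all lie in $\mathcal P$. It is closed under sums and under multiplication by real-valued members of $\mathcal P$.

**Lemma 3.4.** *If $M\in\mathcal C$ and $0\le\beta\le1$, then $F_\beta(M)+2\det M$ attains its maximum over $[0,\bar\mu]$ at $\mu=\bar\mu$.*

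*Proof.* Computing in the basis $Q$, we find
$$F_\beta(M)+2\det M=(\operatorname{tr}M)^2+(1-\mu^2)\Sigma^2+2\mu(1-\beta)\Bigl[\frac{1+\mu}{1+\beta\mu}\,p^2-\frac{1-\mu}{1-\beta\mu}\,q^2\Bigr].$$
Since $1-\mu^2=\delta^2+\bar\mu^2\sin^2\theta$, the first two terms on the right add up to $|\Theta|^2+\delta^2\Sigma^2$. The first fraction is nondecreasing in $\mu$, and the second is nonincreasing. Set
$$c_\pm=2\bar\mu(1-\beta)\frac{1\pm\bar\mu}{1\pm\beta\bar\mu}.$$
Then $0\le c_-\le c_+$ and $c_-\le2\bar\mu(1-\bar\mu)\le\delta^2$. Using $\Sigma\Lambda=\Sigma^2+x(p^2-q^2)$ and $x\le\cos^2(\theta/2)$, we obtain
$$\begin{aligned}F_\beta(M)+2\det M&\le|\Theta|^2+\delta^2\Sigma^2+c_+xp^2-c_-xq^2\\&\le|\Theta|^2+(\delta^2-c_-)\Sigma^2+c_-\Sigma\Lambda+(c_+-c_-)\Pi^2.\end{aligned}$$
Every term in the last line is largest at $\theta=0$, and there both inequalities are equalities. ∎

**Lemma 3.5.** *For $j,l\ge0$, the matrices $K^j$, $K^jef^TK^l$, and $Jef^TK^l$ belong to $\mathcal C$.*

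*Proof.* For $K^j$, the Chebyshev recurrence gives $p=q=U_{j-1}/\bar\mu$. Hence $\Sigma,\Lambda,\Pi\in\mathcal P$ and $\Theta=2z^j$.

For $K^jef^TK^l$, formula (3.4) gives $p=a_jb_l/2$ and $q=b_ja_l/2$. Thus
$$\Sigma=U_jU_l-\rho^2U_{j-1}U_{l-1},\qquad p-q=\rho(U_jU_{l-1}-U_{j-1}U_l).$$
We use the identities
$$U_jU_l-U_{j-1}U_{l-1}=U_{j+l},\qquad U_j-xU_{j-1}=T_j,\qquad xU_j-U_{j-1}=T_{j+1},$$
and $(U_j-U_{j-1})\cos\frac\theta2=\cos(j+\frac12)\theta$. They yield
$$\begin{aligned}\Sigma&=U_{j+l}+(1-\rho^2)U_{j-1}U_{l-1},\\ \Lambda&=U_l\bigl[T_j+(1-\rho)xU_{j-1}\bigr]+\rho U_{l-1}\bigl[T_{j+1}+(1-\rho)U_{j-1}\bigr],\\ \Pi&=\tfrac12b_l\bigl[\cos(j+\tfrac12)\theta+(1-\rho)U_{j-1}\cos\tfrac\theta2\bigr].\end{aligned}$$
The trace is $f^TK^{j+l}e$. By (3.5) and (2.1),
$$\begin{aligned}\Theta&=\bar\mu z^{j+l+1}+\rho\delta\bigl(U_{j+l-1}+2iU_{j-1}U_{l-1}\sin\theta\bigr)\\&=\bar\mu z^{j+l+1}+\rho\delta\bigl(z^lU_{j-1}+z^jU_{l-1}\bigr).\end{aligned}$$
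All four functions lie in $\mathcal P$.

For $Jef^TK^l$ we have $p=b_l/2$, $q=-a_l/2$, and trace $U_l-\mu\rho U_{l-1}$. Hence $\Pi\in\mathcal P$, and
$$\Sigma=\rho U_{l-1},\qquad \Lambda=\rho U_{l-1}+xU_l,\qquad \Theta=z^l+(1-\bar\mu\rho)z^{-1}U_{l-1}$$
also lie in $\mathcal P$. ∎

*Proof of Theorem* 3.2(b). We have $C_\omega=(1-\omega)J+\omega ef^T$, $f^Te=\mu$, and $f^TJe=1$. A product of $j$ factors with parameters in $[0,1]$ therefore has the form
$$c_0J^j+\sum_{s\ge1} c_s\mu^{k_s}u_sv_s^T,\qquad u_s\in\{e,Je\},\quad v_s\in\{f,Jf\},\tag{3.7}$$
where the sum is finite, the $c_s$ are nonnegative constants, and the $k_s$ are nonnegative integers.

Suppose first that all $\omega_k\le1$. Then $M_\Omega$ has the form (3.7) with $J^n=I$. For the inner product $\langle X,Y\rangle=\operatorname{tr}(G^{-1}X^TGY)$ and vectors as in (3.7),
$$\langle I,I\rangle=2,\qquad \langle I,uv^T\rangle\in\{1,\mu\},\qquad \langle uv^T,u'v'^T\rangle=\frac{u^TGu'}{1-\beta^2\mu^2}\;v'^T(I+\beta\mu J)v.$$
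The last factor is $1$ or $\beta\mu$, and the fraction before it equals
$$1+\frac{(1-\beta)^2\mu^2}{1-\beta^2\mu^2}\qquad\text{or}\qquad\frac12\Bigl[\frac{(1+\mu)^2}{1+\beta\mu}-\frac{(1-\mu)^2}{1-\beta\mu}\Bigr].$$
All these functions are nonnegative and nondecreasing in $\mu$. So $F_\beta(M_\Omega)=\langle M_\Omega,M_\Omega\rangle$ is nondecreasing, and (3.3) holds.

Otherwise, let $\nu\ge1$ be the last index with $\omega_\nu>1$. By hypothesis, each factor of $W=C_{\omega_\nu}\cdots C_{\omega_1}$ is a convex combination of $ef^T$ and $\rho K$. By (3.5), $W$ is a combination of $K^\nu$ and matrices $K^jef^TK^l$ whose coefficients are real-valued members of $\mathcal P$. Since $f^TJK=f^T/\rho$ and $f^TJe=1$, both $f^TW$ and $f^TJW$ are combinations of rows $f^TK^l$ with coefficients of the same kind.

Apply (3.7) to the remaining $n-\nu$ factors. It follows that $J^{n-\nu}M_\Omega$ is such a combination of $W$ and the matrices $ef^TK^l$ and $Jef^TK^l$. By Lemma 3.5 it belongs to $\mathcal C$. Its determinant is constant, and multiplication by $J$ does not change $F_\beta$. Lemma 3.4 now gives (3.3). ∎

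Our first application is to the modified SOR method, which uses one parameter for each block.

**Corollary 3.6.** *Let $A$ be as in* (1.1) *and $\Omega=(\omega,\omega',\dots,\omega,\omega')\in[0,\omega_b]^{2m}$. Suppose that $\beta=1$, or that $0\le\beta\le1$ and $d:=(\omega-1)(\omega'-1)\ge0$. Then $\|\mathcal L_\Omega\|_\beta=\gamma+(\gamma^2+d^m)^{1/2}$, where*
$$\gamma=\frac{|s_m|}2\Bigl\{\bar\mu^2(1-d)^2+\frac{[(\omega'-\omega)(1-\beta\bar\mu^2)-(1-\beta)\omega\omega'\bar\mu^2]^2}{1-\beta^2\bar\mu^2}\Bigr\}^{1/2},$$
*$s_0=0$, $s_1=1$, and $s_{k+1}=(\omega\omega'\bar\mu^2+2-\omega-\omega')s_k-ds_{k-1}$.*

*Proof.* For $L=C_{\omega'}C_\omega$ at $\mu=\bar\mu$, the Cayley–Hamilton theorem gives $L^m=s_mL-ds_{m-1}I$. Apply Theorem 3.2 and (2.4). ∎

We can also find a best sequence in the whole range for the energy norm. It starts without relaxation, as does Sheldon's method [11], and it ends in the same way.

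**Corollary 3.7.** *Let $A$ be as in* (1.1) *and $m\ge1$. Then*
$$\min_{\Omega\in[0,\omega_b]^{2m}}\|\mathcal L_\Omega\|_1=(\omega_b-1)^{m-1/2}\bigl(1+(2m-1)(1-\bar\mu^2)^{1/2}\bigr),$$
*and the minimum is attained at $\Omega=(1,\omega_b,\dots,\omega_b,1)$.*

*Proof.* Take $\mu=\bar\mu$ and $W=C_{\omega_{n-1}}\cdots C_{\omega_2}$. In the energy inner product, $J$ is an isometry, and $C_1J$ and $JC_1$ are orthogonal projections. So $|C_1|_1=1$, and (3.6) gives
$$|M_\Omega|_1\ge|C_1JM_\Omega JC_1|_1=|C_1WC_1|_1=|f^TWe|,\tag{3.8}$$
with equality if $\omega_1=\omega_n=1$. By Lemma 3.3, $f^TWe=\operatorname{tr}(C_1W)\ge\eta_{n-1}$. By (3.5), equality holds when $W=C_{\omega_b}^{n-2}$. Theorem 3.2(a) completes the proof. ∎

The ordering condition in Theorem 3.2(b) cannot be omitted for any $\beta<1$. Take
$$D=I,\qquad H=\operatorname{diag}(\bar\mu,\tfrac12),\qquad \Omega=(\tfrac67,\omega_b,\omega_b,\omega_b),$$
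and let $\bar\mu\to1$, so that $\omega_b\to2$. The matrix $G$ stays positive definite in the limit, and
$$M_\Omega(\bar\mu)\to\frac17\begin{pmatrix}3&4\\4&3\end{pmatrix}.$$
This limit is symmetric and commutes with $G$, so the right side of (3.2) tends to $1$. At $\mu=\frac12$, however, $C_2^3=-I$ and $M_\Omega\to-C_{6/7}$. That matrix has determinant $-1/7$, and $\gamma_\beta>4/7$ by (2.4). Its norm exceeds $4/7+3/7=1$. By (2.2), formula (3.2) fails when $\bar\mu$ is close to $1$.

## 4. Norm Expressions Beyond the Optimum Parameter

We now show that the bound $\omega_b$ in Theorem 3.2 cannot be raised independently of $m$. For a fixed parameter, on the other hand, it can be raised for each $m$. The case $m=1$ is settled in [9], so let $n=2m\ge4$.

Let $U$ be the polynomial $U_{n-1}$, with zeros $x_j=\cos(j\pi/n)$. For $1<\omega<2$ write $\omega=1+e^{-2t}$, so that
$$\cosh t=\frac{\omega}{2(\omega-1)^{1/2}},\qquad \tanh t=\frac2\omega-1.$$
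The matrix $e^tC_\omega$ has trace $2\mu\cosh t$ and determinant $1$. Hence (2.3) and (2.4) give
$$\log|C_\omega^n|_\beta=-nt+\operatorname{arsinh}\bigl(w\,|U(\mu\cosh t)|\bigr),\qquad w=\Bigl\{\sinh^2t+\frac{(1-\beta)^2\mu^2\cosh^2t}{1-\beta^2\mu^2}\Bigr\}^{1/2}.\tag{4.1}$$
Let $\Phi(t)$ be the value of this logarithm at $\mu=\bar\mu$, and put $\bar x=\bar\mu\cosh t$. At the value $t_b$ belonging to $\omega_b$, we have $\bar x=1$ and $\tanh t_b=\delta$.

On $[x_1,\infty)$ the polynomial $U$ increases from zero. Define $\xi>x_1$ by
$$U(\xi)=\max_{0\le x\le x_1}|U(x)|.$$
This maximum is at most $1/\sin(\pi/n)$, so $\xi<\cos(\pi/(2n))$. Put
$$\omega^*=\frac2{1+(1-\bar\mu^2/\xi^2)^{1/2}}\quad\text{if }\bar\mu<\xi,\qquad \omega^*=2\quad\text{otherwise}.$$
Then $\omega^*>\omega_b$.

**Theorem 4.1.** *Let $A$ be as in* (1.1).

(a) *For $m\ge2$ and $0\le\beta\le1$, formula* (3.1) *holds for all $\omega\in(0,2)$ with $\omega\le\omega^*$.*

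(b) *If $m\ge2$ and $\omega^*<2$, then for each $\omega>\omega^*$ sufficiently close to $\omega^*$, formula* (3.1) *with $\beta=1$ fails for some matrix* (1.1) *having the same $\bar\mu$.*

(c) *If $\omega_b<\omega<2$ and $0\le\beta\le1$, then for each of infinitely many $m$, formula* (3.1) *fails for some matrix* (1.1) *having the same $\bar\mu$.*

*Proof.* For (a) we may assume $\omega>1$. Then $\omega\le\omega^*$ means $\bar x\ge\xi$, so $|U(x)|\le U(\bar x)$ on $[0,\bar x]$. Since $w$ is nondecreasing in $\mu$, the assertion follows from (4.1) and (2.2).

For (b) and (c), take $D=I$ and $H=\operatorname{diag}(\bar\mu,x/\cosh t)$ with a suitable $x\in(0,\bar x)$. In (b) we have $x_1<\bar x<\xi$, and we choose $x<x_1$ with $|U(x)|=U(\xi)>U(\bar x)$.

In (c) we have $\bar x=\cos\psi$ with $0<\psi<\pi/2$. Then $U(\bar x)=\sin(2m\psi)/\sin\psi$ tends to zero along a sequence of values $m\to\infty$. But at $x=\sin(\pi/(2n))$ we have $w|U(x)|\ge\sinh t$. ∎

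For example, $m=2$ gives $\xi^2=2/3$, and $\bar\mu=.7$ then gives $\omega^*\approx1.320$. This agrees with [9, Table 3.3], where the maximum leaves $\bar\mu$ between $\omega=1.3$ and $\omega=1.4$.

Kincaid's computations also suggested that the parameter minimizing the energy norm lies below $\omega_b$ for the first few values of $m$ and above it afterwards. To locate the change, define
$$h(x)=\frac{U(x)^2-n^2}{(x^2-1)U'(x)^2},\qquad x>x_1,$$
with the value at $x=1$ given by continuity.

**Theorem 4.2.** *Let $A$ be as in* (1.1) *and $m\ge2$, and let $\hat\omega$ minimize $\|\mathcal L_\omega^m\|_1$ over $0<\omega<2$. Then*
$$\operatorname{sign}(\hat\omega-\omega_b)=\operatorname{sign}\bigl((4m^2-1)(1-\bar\mu^2)-3\bigr).\tag{4.2}$$
*If $\bar\mu^2\ge\xi^2(1-h(\xi))$, then $\hat\omega$ is unique and is the only root in $(1,\omega^*]$ of*
$$\Bigl(\frac2\omega-1\Bigr)^2=h\Bigl(\frac{\omega\bar\mu}{2(\omega-1)^{1/2}}\Bigr).$$

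*Proof.* The norm is continuous on $[0,2]$, is at least $1$ at both ends, and equals $\bar\mu^{n-1}$ at $\omega=1$. So a minimizer exists.

Suppose that $0<\omega<1$. Define $y_0=1$, $y_1=\bar\mu$, and $y_{k+1}=\omega\bar\mu y_k+(1-\omega)y_{k-1}$. By induction, $y_k>\bar\mu^k$ for $k\ge2$. By (3.8), the norm is at least $y_{n-1}>\bar\mu^{n-1}$. Hence $\hat\omega\ge1$.

We next show that $h$ is positive and strictly decreasing. The function
$$R(x)=\frac{xU'(x)}{U(x)}=1+\sum_{j=1}^{m-1}\frac{2x^2}{x^2-x_j^2}\tag{4.3}$$
is strictly decreasing for $x>x_1$. The equation $(1-x^2)U''-3xU'+(n^2-1)U=0$ gives $R(1)=(n^2-1)/3$ and
$$\bigl((x^2-1)U'^2\bigr)'=(n^2-1-2R)\,(U^2-n^2)'.$$
The numerator and denominator of $h$ vanish at $1$ and have the sign of $x-1$. Thus $h>0$, and $1/h(x)$ is the mean of the strictly increasing function $n^2-1-2R$ between $1$ and $x$, with the positive weight $2UU'$. Such a mean increases strictly with $x$; this is the familiar monotone form of l'Hôpital's rule (cf. [5]). It also follows that $h(1)=3/(n^2-1)$.

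For $\bar x>x_1$ we have $\Phi=-nt+\operatorname{arsinh}g$, where $g=U(\bar x)\sinh t$. With $\tau=\tanh^2t$ and $x=\bar x$,
$$\frac{dg}{dt}=(U+\tau xU')\cosh t>0.$$
So $\Phi'$ has the sign of $[(dg/dt)^2-n^2(1+g^2)]/\cosh^2t$, which is the left side of
$$(U+\tau xU')^2-n^2(1-\tau+\tau U^2)=U'^2\,(1-x^2+\tau x^2)\,(\tau-h(x)).\tag{4.4}$$
To verify (4.4), fix $x\ne1$ and regard both sides as quadratics in $\tau$. Their leading and constant coefficients agree. Both vanish at the nonzero point $\tau=1-x^{-2}$, because
$$xU+(x^2-1)U'=nT_n(x),\qquad 1+(x^2-1)U^2=T_n(x)^2.$$
Thus (4.4) holds, and it extends to $x=1$ by continuity.

Since $1-\bar x^2+\tau\bar x^2=\delta^2>0$, the derivative $\Phi'$ has the sign of
$$E(t)=\tanh^2t-h(\bar\mu\cosh t)$$
wherever $\bar x>x_1$. The function $E$ is strictly increasing and is positive for large $t$. Moreover,
$$E(t_b)=1-\bar\mu^2-\frac3{4m^2-1}.$$
Let $t^*\ge0$ belong to $\omega^*$. The condition $\bar\mu^2\ge\xi^2(1-h(\xi))$ is equivalent to $E(t^*)\le0$; both hold automatically when $t^*=0$.

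Suppose that $E(t^*)\le0$. Then $E$ has a unique zero $\hat t$, with $\hat t\ge t^*$ and $\hat t>0$, and this is the only minimizer of $\Phi$ on the set $\bar x\ge x_1$. If $\bar x=x_1$ at some $t_1>0$, then for $t<t_1$,
$$\Phi(t)\ge-nt>-nt_1=\Phi(t_1).$$
So $\hat t$ is the only minimizer of $\Phi$ on $(0,\infty]$, where $t=\infty$ stands for $\omega=1$. The norm is at least $e^\Phi$, with equality at $\hat t$ by Theorem 4.1. Hence $\hat\omega=1+e^{-2\hat t}$, and $\hat\omega-\omega_b$ has the sign of $E(t_b)$.

Suppose that $E(t^*)>0$. Then $E(t_b)>0$, and by Theorem 4.1 the norm decreases strictly for $1\le\omega\le\omega^*$. Hence $\hat\omega\ge\omega^*>\omega_b$, and (4.2) holds again. ∎

For $\bar\mu=.98$, the sign in (4.2) changes between $m=4$ and $m=5$, as in [9, Table 3.2]. The behavior for large $m$ is the same in all the norms (1.2).

**Corollary 4.3.** *Fix $A$ as in* (1.1) *and $0\le\beta\le1$. For all sufficiently large $m$, every minimizer of $\|\mathcal L_\omega^m\|_\beta$ over $0<\omega<2$ exceeds $\omega_b$. These minimizers tend to $\omega_b$ as $m\to\infty$.*

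*Proof.* By (4.1), $\|\mathcal L_{\omega_b}^m\|_\beta=O(m)(\omega_b-1)^m$. Hence minimizers $\hat\omega$ exist for large $m$, and they satisfy $S(\mathcal L_{\hat\omega})\le\omega_b-1+o(1)$. By Young's theorem [12], the continuous function $S(\mathcal L_\omega)$ attains its minimum $\omega_b-1$ on $[0,2]$ only at $\omega_b$. Therefore $\hat\omega\to\omega_b$.

Choose $\psi>0$ with $\tanh\psi<\delta$. The condition $1\le\bar x\le\cosh\psi$ describes an interval $[\omega',\omega_b]$ with $\omega'<\omega_b$ independent of $m$. On this interval put $g=wU(\bar x)$. Since $w$ increases with $t$ and the function (4.3) decreases,
$$g\ge n\sinh t_b,\qquad \frac1g\frac{dg}{dt}\ge\delta R(\cosh\psi).$$
From $U(\cosh\psi)=\sinh n\psi/\sinh\psi$ we get $R(\cosh\psi)/n\to\coth\psi>1/\delta$. Consequently,
$$\Phi'=-n+\frac1g\frac{dg}{dt}\,(1+g^{-2})^{-1/2}>0$$
throughout the interval when $m$ is large. By Theorem 4.1, the norm equals $e^\Phi$ in a neighborhood of the interval. So no minimizer lies in $[\omega',\omega_b]$, and $\hat\omega>\omega_b$ for large $m$. ∎
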